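# A SHORT PROOF OF THE LIMIT THEOREM FOR EMPIRICAL BAYESIAN CLASSIFICATION WITH ADMIXTURE

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** A learning sample is drawn from a mixture of a known density and an unknown symmetric density. By a theorem of Sugakova, the excess error probability of the truncated kernel classifier, multiplied by $n^{4/5}$, converges in distribution to a sum of squares of independent Gaussian variables. We give a short self-contained proof and correct the constants of the limit. We assume twice continuously differentiable weighted densities with finitely many simple crossings, all interior to the truncation interval, a bounded centered kernel with compact support, a bandwidth $Cn^{-1/5}$, and regular estimators of the Euclidean parameters. The proof rests on dominated convergence. It uses neither the empirical crossing points nor uniform convergence of any estimator. The symmetrized classifier is treated in the same way for Lipschitz kernels.

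## 1. Setting of the problem

An object comes either from the main population (class 1) or from an admixture (class 0), and its class is to be guessed from one real measurement. The data are independent unlabeled observations $\xi_1,\dots,\xi_n$ with the density

$$\psi(x)=pf(x-a)+(1-p)f_0(x).$$

The density $f_0$ is given. The concentration $p\in(0,1)$, the center $a$, and the even density $f$ have to be estimated. The model was studied in [1], and the classification problem by Sugakova [2].

Put

$$\Delta(x)=pf(x-a)-(1-p)f_0(x)=\psi(x)-2(1-p)f_0(x).$$

A classifier $g\colon\mathbf R\to\{0,1\}$ errs with probability

$$L(g)=(1-p)\int g(x)f_0(x)\,dx+p\int(1-g(x))f(x-a)\,dx=p-\int g(x)\Delta(x)\,dx.$$

Hence the Bayesian classifier is $g^B=I\{\Delta>0\}$, and

$$L(g)-L(g^B)=\int|\Delta(x)|\,|g(x)-g^B(x)|\,dx.\tag{1}$$

We use the same estimators as [2]. Given odd functions $q_1,q_2$, let

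$$Q_k(\alpha)=\int q_k(x-\alpha)f_0(x)\,dx,\qquad H(x,\alpha)=q_1(x-\alpha)Q_2(\alpha)-q_2(x-\alpha)Q_1(\alpha).$$

The estimator $\hat a_n$ is a zero of $H_n(\alpha)=n^{-1}\sum_jH(\xi_j,\alpha)$. With $m_0=\int xf_0(x)\,dx$ and the sample mean $\bar\xi_n$, set

$$\hat p_n=\frac{\bar\xi_n-m_0}{\hat a_n-m_0}.$$

The next fact is known. Its standard proof is included in Section 4.

**Lemma 1.1** ([3, 4]). *Suppose that $\mathbf E\xi_1^2<\infty$, $m_0\ne a$, and*

- (i) *$\hat a_n\to a$ in probability;*
- (ii) *for $k=1,2$, the functions $q_k,Q_k$ are continuously differentiable and, for some $\varepsilon>0$,*

$$\mathbf Eq_k^2(\xi_1-a)<\infty,\qquad \mathbf E\sup_{|\alpha-a|<\varepsilon}|q_k'(\xi_1-\alpha)|<\infty,\qquad \mathbf E\,\partial_\alpha H(\xi_1,a)\neq0.$$

*Then $\hat a_n-a$ and $\hat p_n-p$ are $O_p(n^{-1/2})$.*

For a probability density $K$ and a bandwidth $h_n$, the densities $\psi$ and $f$ are estimated by

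$$\hat\psi_n(x)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{x-\xi_j}{h_n}\Big),\qquad \hat f_n(x)=\frac{\hat\psi_n(x+\hat a_n)-(1-\hat p_n)f_0(x+\hat a_n)}{\hat p_n}.$$

The symmetrized estimator is $\tilde f_n(x)=(\hat f_n(x)+\hat f_n(-x))/2$. The event that a denominator vanishes has probability tending to zero, and any convention may be used on it.

The paper [2] obtains the limit law of (1) for the plug-in classifier by following the zeros of the estimator of $\Delta$. It imports the uniform consistency of $\hat\psi_n$ and a uniform rate for $\hat\psi_n'$. From these it deduces that the empirical zeros are consistent and correct in number. It then linearizes their equation, derives their joint asymptotic normality, and expands the error between true and empirical zeros.

All these steps can be omitted. Near a zero of $\Delta$, we compare the integrand in (1), one point at a time, with the integrand for a straight line shifted by a constant. The integral of the latter is the area of a triangle, and a fourth moment bound justifies integrating the comparison. The only outside tools are textbook facts of integration and weak convergence, the law of large numbers, and Lindeberg's central limit theorem.

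Several earlier works are close to this one. Ivan'ko [5] found a squared Gaussian limit for mixtures with varying concentrations. Hall and Kang [6, Theorem 2.1] gave the corresponding quadratic expansion of the *expected* excess error for labeled samples. Qiao [7, Theorem 3.1] proved such an expansion in probability for density level sets and smooth kernels; that argument also uses the estimated boundary and uniform consistency of the derivative.

The ingredients of our proof have precedents too. Rescaling at the boundary, and an integrated form of identity (5) below, appear in Mason and Polonik [8], who work with other bandwidths and use uniform bounds and Poissonization. Audibert and Tsybakov [9] integrate pointwise deviation bounds to bound the excess error. The principle that integral functionals converge under finite-dimensional convergence and an integrability condition is found in Cremers and Kadelka [10]. No result of these papers is used in the proofs.

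## 2. Construction of the classifier

Let $R>0$ be a known number such that all zeros of $\Delta$ lie in $(-R,R)$, and let $S(x)=\max(-R,\min(x,R))$. The truncated empirical Bayesian classifier of [2] is

$$\hat g(x)=I\{\hat\Delta_n(S(x))>0\},\qquad \hat\Delta_n(x)=\hat p_n\hat f_n(x-\hat a_n)-(1-\hat p_n)f_0(x).$$

Throughout the paper,

$$r=r_n=n^{-2/5},\qquad V_n(x)=\frac{\hat\psi_n(x)-\psi(x)}{r}.$$

The shifts by $\hat a_n$ cancel in $\hat\Delta_n$, so that

$$\hat\Delta_n(x)=\Delta(x)+rV_n(x)+2(\hat p_n-p)f_0(x).\tag{2}$$

## 3. Main results

Besides (i) and (ii), we need four conditions.

- (iii) The kernel $K$ is a bounded probability density with compact support, and $\int zK(z)\,dz=0$.
- (iv) The densities $f,f_0$ are twice continuously differentiable and have finite second moments, and $m_0\ne a$.
- (v) $h_n=Cn^{-1/5}$ with a constant $C>0$.
- (vi) The function $\Delta$ has finitely many real zeros $t_1,\dots,t_m$. They lie in $(-R,R)$, and $\beta_i=|\Delta'(t_i)|>0$.

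Write $D=\int z^2K(z)\,dz$ and $d^2=\int K^2(z)\,dz$. Let $W(x)$ denote Gaussian variables, independent for distinct $x$, with

$$\mathbf EW(x)=\frac{C^2D}{2}\psi''(x),\qquad \operatorname{Var}W(x)=\frac{d^2\psi(x)}{C}.$$

Only finitely many of them are used at a time.

**Theorem 3.1.** *Under conditions (i)–(vi),*

$$n^{4/5}\big(L(\hat g)-L(g^B)\big)\Rightarrow\frac12\sum_{i=1}^m\eta_i^2,$$

*where the variables $\eta_i=W(t_i)/\sqrt{\beta_i}$ are independent and have the distributions*

$$N\left(\frac{C^2D\,\psi''(t_i)}{2\sqrt{\beta_i}},\ \frac{d^2\psi(t_i)}{C\beta_i}\right).$$

The second classifier of [2] is built from $\tilde f_n$:

$$\tilde g(x)=I\{\tilde\Delta_n(S(x))>0\},\qquad \tilde\Delta_n(x)=\hat p_n\tilde f_n(x-\hat a_n)-(1-\hat p_n)f_0(x).$$

**Theorem 3.2.** *If (i)–(vi) hold and $K$ is Lipschitz, then*

$$n^{4/5}\big(L(\tilde g)-L(g^B)\big)\Rightarrow\frac12\sum_{i=1}^m\zeta_i^2,\qquad \zeta_i=\frac{W(t_i)+W(2a-t_i)}{2\sqrt{\beta_i}}.$$

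*If moreover $t_i+t_j\neq2a$ for all $i,j$, including $i=j$, then the $\zeta_i$ are independent and have the distributions*

$$N\left(\frac{C^2D\,(\psi''(t_i)+\psi''(2a-t_i))}{4\sqrt{\beta_i}},\ \frac{d^2(\psi(t_i)+\psi(2a-t_i))}{4C\beta_i}\right).$$

*Remark 3.1 (the assumptions).* The paper [2] also requires global bounds on derivatives of the densities, piecewise monotonicity of $K$, and bounded variation of $K'$. Theorem 3.1 needs none of these. Theorem 3.2 keeps only the Lipschitz property, which follows from the last one.

The zeros are placed in $[-R,R]$ in [2], but the proof there uses $\Delta(\pm R)\ne0$. We have made this explicit in (vi), since Theorem 3.1 is false without it (Remark 4.1).

*Remark 3.2 (the constants).* The limits printed in [2] need the following corrections, which are made above.

1. The factor $1/2$ occurs in formula (22) of [2] but is missing from both statements. It agrees with [6, Theorem 2.1].
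2. With $D$ defined as here and in [2], the means contain $D$ rather than $D^2$.
3. Theorem 3.1 of [2] omits the dependence on $C$.
4. In Theorem 3.2, the reflected point is $2a-t_i$ rather than $-t_i$. Also, $\zeta_i$ and $\zeta_j$ are proportional if $t_i+t_j=2a$, and the variance of $\zeta_i$ is twice the displayed value if $t_i=a$.

The signs attached to the means in [2] do not affect the limit law.

## 4. Proofs of the results

The letter $c$ denotes positive constants that do not depend on $n$. The first lemma contains the main argument.

**Lemma 4.1.** *Let $\Delta$ be continuous and satisfy (vi). Let $Z_n(x)$, $|x|\le R$, be jointly measurable random functions such that*

- (a) *$\mathbf EZ_n^4(x)\le c$ for all $n$ and $x$;*
- (b) *$Z_n(t_i+ru)-Z_n(t_i)\to0$ in probability for each $i$ and each fixed $u\in\mathbf R$;*
- (c) *$(Z_n(t_1),\dots,Z_n(t_m))\Rightarrow(Y_1,\dots,Y_m)$.*

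*Then the classifier $g_n(x)=I\{\Delta(S(x))+rZ_n(S(x))>0\}$ satisfies*

$$r^{-2}\big(L(g_n)-L(g^B)\big)\Rightarrow\sum_{i=1}^m\frac{Y_i^2}{2\beta_i}.$$

*Proof of Lemma 4.1.* Put

$$\ell(y,z)=|y|\cdot\big|I\{y+z>0\}-I\{y>0\}\big|.\tag{3}$$

This function is continuous off the line $y+z=0$. Apart from the endpoints, it equals $|y|$ when $y$ is between $0$ and $-z$, and it is zero otherwise. In particular, it vanishes unless $|y|\le|z|$. Therefore

$$\ell(y,z)\le\frac{|z|+|z|^3}{1+y^2},\tag{4}$$

$$\int_{-\infty}^{\infty}\ell(\lambda u,z)\,du=\frac{z^2}{2|\lambda|},\qquad\lambda\ne0.\tag{5}$$

The function $\Delta$ has a constant sign on each of $(-\infty,-R]$ and $[R,\infty)$. So $g_n=g^B$ on both half-lines when $r|Z_n(\pm R)|<|\Delta(\pm R)|$. By (a), this event has probability tending to one. On it, (1) becomes

$$r^{-2}\big(L(g_n)-L(g^B)\big)=\frac1r\int_{-R}^R\ell\Big(\frac{\Delta(x)}r,Z_n(x)\Big)dx.\tag{6}$$

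If $m=0$, the right side has mean $O(r)$ by (4) and (a), and we are done.

Otherwise, divide $[-R,R]$ into $m$ closed intervals, each containing exactly one zero, which is interior to it. Fix one such interval $J$, with zero $t=t_i$, and let $\lambda=\Delta'(t)$. The ratio $\Delta(x)/(x-t)$ extends to a continuous function without zeros on $J$. Hence $|\Delta(x)|\ge\kappa|x-t|$ on $J$ for some $\kappa\in(0,|\lambda|]$.

Define

$$A_n(u)=\ell\Big(\frac{\Delta(t+ru)}r,\,Z_n(t+ru)\Big),\qquad B_n(u)=\ell(\lambda u,Z_n(t)),$$

with $A_n(u)=0$ if $t+ru\notin J$. The contribution of $J$ to (6) is $\int A_n(u)\,du$, while $\int B_n(u)\,du=Z_n^2(t)/(2\beta_i)$ by (5). By (4) and (a),

$$\mathbf E|A_n(u)-B_n(u)|\le\frac{c}{1+\kappa^2u^2}\qquad\text{for all }n,u.\tag{7}$$

Now fix $u$ with $\mathbf P\{Y_i=-\lambda u\}=0$. This excludes at most countably many values. By (b) and (c),

$$\Big(\frac{\Delta(t+ru)}r,\ Z_n(t+ru),\ Z_n(t)\Big)\Rightarrow(\lambda u,Y_i,Y_i).$$

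Since $\ell$ is almost surely continuous at $(\lambda u,Y_i)$, the continuous mapping theorem gives $A_n(u)-B_n(u)\to0$ in probability. As $\ell(y,z)\le|y|$, this difference is bounded uniformly in $n$ by a nonrandom constant. Thus the left side of (7) tends to zero for almost every $u$.

Fubini's theorem and dominated convergence now yield

$$\mathbf E\left|\int A_n(u)\,du-\frac{Z_n^2(t_i)}{2\beta_i}\right|\le\int\mathbf E|A_n(u)-B_n(u)|\,du\to0.$$

Sum over the $m$ intervals and apply (c). $\square$

To check (a), we use an elementary inequality. If $U_j$ are independent and centered, $|U_j|\le b$, and $\sigma^2=\sum_j\mathbf EU_j^2$, then expanding the fourth power gives

$$\mathbf E\Big(\sum_jU_j\Big)^4\le\sum_j\mathbf EU_j^4+3\sigma^4\le b^2\sigma^2+3\sigma^4.\tag{8}$$

**Lemma 4.2.** *Assume (iii)–(v). Then $\mathbf EV_n^4(x)$ is bounded uniformly in $n$ and in $x$ from any bounded set. For all fixed $t,u$, we have $V_n(t+ru)-V_n(t)\to0$ in probability. The finite-dimensional distributions of $V_n$ converge to those of $W$.*

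*Proof of Lemma 4.2.* Write $h=h_n$, so that $h^2=C^2r$ and $nhr^2=C$. Taylor's formula and (iii) give, uniformly on bounded sets,

$$\mathbf EV_n(x)=\frac1r\int K(z)\big(\psi(x-hz)-\psi(x)\big)dz\to\frac{C^2D}2\psi''(x).\tag{9}$$

The variable $V_n(x)-\mathbf EV_n(x)$ is obtained by centering and adding the independent variables $(r/C)K((x-\xi_j)/h)$. They are bounded by $cr$, and their means are $O(rh)$ on bounded sets. Consequently, uniformly on bounded sets,

$$\operatorname{Cov}(V_n(x),V_n(y))=\frac1C\int K(z)K\Big(z+\frac{y-x}h\Big)\psi(x-hz)\,dz+O(h).\tag{10}$$

The means and variances are thus locally bounded, and (8) proves the first claim.

If $x,y\to t$ and $(y-x)/h\to0$, then (10) tends to $d^2\psi(t)/C$, by continuity of translation in $L^2$. Since $r/h\to0$, the variances of $V_n(t)$ and $V_n(t+ru)$ and their covariance all have this limit. Their means also have a common limit by (9). Hence $\mathbf E(V_n(t+ru)-V_n(t))^2\to0$, which is the second claim.

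For fixed $x\ne y$, the integral in (10) is eventually zero. The means and covariances of $V_n$ therefore converge to those of $W$. The summands are bounded by $cr\to0$, so Lindeberg's theorem gives the last claim. $\square$

*Proof of Lemma 1.1.* Since $q_k$ is odd and $f$ is even, $\mathbf Eq_k(\xi_1-a)=(1-p)Q_k(a)$. So $H(\xi_1,a)$ has mean zero. Its variance is finite, whence $H_n(a)=O_p(n^{-1/2})$. Also,

$$0=H_n(a)+(\hat a_n-a)T_n,\qquad T_n=\int_0^1H_n'\big(a+s(\hat a_n-a)\big)ds.$$

Let $\omega_\delta(x)=\sup_{|\alpha-a|\le\delta}|\partial_\alpha H(x,\alpha)-\partial_\alpha H(x,a)|$. By (ii), the variables $q_k'(\xi_1-\alpha)$, and hence $q_k(\xi_1-\alpha)$, have an integrable majorant for $\alpha$ near $a$. Dominated convergence gives $\mathbf E\omega_\delta(\xi_1)\to0$ as $\delta\to0$.

If $|\hat a_n-a|\le\delta$, then $|T_n-H_n'(a)|\le n^{-1}\sum_j\omega_\delta(\xi_j)$. By (i) and the law of large numbers, $T_n\to\mathbf E\,\partial_\alpha H(\xi_1,a)\ne0$ in probability. Thus $\hat a_n-a=O_p(n^{-1/2})$. The claim for $\hat p_n$ follows, because $p=(\mathbf E\xi_1-m_0)/(a-m_0)$ and $\bar\xi_n-\mathbf E\xi_1=O_p(n^{-1/2})$. $\square$

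*Proof of Theorem 3.1.* Let $\varepsilon_n=n^{-9/20}$, so that $\varepsilon_n/r\to0$. By Lemma 1.1, the event

$$\Omega_n=\{|\hat a_n-a|\le\varepsilon_n,\ |\hat p_n-p|\le\varepsilon_n\}$$

has probability tending to one. Put

$$Z_n(x)=V_n(x)+2r^{-1}(\hat p_n-p)f_0(x)\,I\{\Omega_n\}.$$

The second term is at most $c\varepsilon_n/r$ in absolute value on $[-R,R]$. By Lemma 4.2, conditions (a)–(c) hold with $Y_i=W(t_i)$. By (2), $\hat g=g_n$ on $\Omega_n$ for large $n$. Lemma 4.1 gives the result. $\square$

*Proof of Theorem 3.2.* The definition of $\tilde f_n$ and the symmetry of $f$ give

$$\tilde\Delta_n(x)=\frac{\hat\psi_n(x)+\hat\psi_n(2\hat a_n-x)}2-\frac{1-\hat p_n}2\big(3f_0(x)+f_0(2\hat a_n-x)\big),$$

$$\Delta(x)=\frac{\psi(x)+\psi(2a-x)}2-\frac{1-p}2\big(3f_0(x)+f_0(2a-x)\big).$$

Since $K$ is Lipschitz, it is the integral of a bounded, compactly supported function $K'$. So $\hat\psi_n$ is the integral of

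$$\hat\psi_n'(y)=\frac1{nh^2}\sum_jK'\Big(\frac{y-\xi_j}h\Big).$$

Subtracting the two identities, we find $\tilde\Delta_n=\Delta+rZ_n$ on $\Omega_n$, where

$$Z_n(x)=\frac{V_n(x)+V_n(2a-x)}2+\rho_n(x).$$

Here we set $\rho_n=0$ outside $\Omega_n$, and

$$r|\rho_n(x)|\le c\varepsilon_n+\frac12\int_{-2\varepsilon_n}^{2\varepsilon_n}|\hat\psi_n'(2a-x+v)|\,dv,\qquad|x|\le R.\tag{11}$$

Let $y$ range over a bounded set. Integration by parts shows that $\mathbf E\hat\psi_n'(y)=\int K(z)\psi'(y-hz)\,dz$ is bounded. The variance of $\hat\psi_n'(y)$ is at most $c/(nh^3)$, and its summands are bounded by $c/(nh^2)$. Both quantities tend to zero, so (8) gives $\mathbf E|\hat\psi_n'(y)|^4\le c$.

Minkowski's inequality applied to (11) now yields

$$\sup_{|x|\le R}\mathbf E\rho_n^4(x)\le c(\varepsilon_n/r)^4\to0.$$

By Lemma 4.2, conditions (a)–(c) hold with $Y_i=(W(t_i)+W(2a-t_i))/2$, and Lemma 4.1 gives the limit. If $t_i+t_j\ne2a$ for all $i,j$, then the $2m$ points $t_i$, $2a-t_i$ are distinct, which proves the last assertion. $\square$

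*Remark 4.1.* A zero at an endpoint cannot be allowed in Theorem 3.1. Suppose that the other assumptions hold and $R$ is a simple zero of $\Delta$. Then $\psi(R)>0$: otherwise both nonnegative components would vanish at $R$ together with their derivatives, giving $\Delta'(R)=0$.

By (2) and Lemmas 1.1 and 4.2, $\hat\Delta_n(R)/r$ converges in distribution to the nondegenerate Gaussian variable $W(R)$. Hence $\hat g$ differs from $g^B$ on all of $(R,\infty)$ with a probability that has a positive limit. On that event the excess error is at least $\int_R^\infty|\Delta(x)|\,dx>0$, so the normalized excess error is not even bounded in probability.
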